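\documentclass[conference,letterpaper,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}_2}
\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\e{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\wt}{wt}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{Linear Almost-Balanced Codes\\ Approaching the Grey--Rankin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For almost-balanced binary codes of even length $n$ and even distance between $(n-\sqrt n)/2+1$ and $n/2$, Guruswami and Riazanov showed that the value of Delsarte's linear program is the Grey--Rankin bound. We ask how close \emph{linear} codes come to this value. Apart from trivial cases, a linear code of dimension $k$ can attain it exactly only when $n$ is about $2^{k-1}$. We prove that for every fixed $p\in(0,1)$, linear codes with $k\to\infty$ and $n\sim p2^k$ attain it up to a factor $1+o(1)$. Equivalently, for fixed $\lambda>0$ the smallest $\lambda2^{-k/2}$-biased subset of $\F^k$ has size $(1+o(1))2^k/(1+\lambda^2)$. The case $p=1/2$ is Schmidt's theorem on the Patterson--Wiedemann conjecture.

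More generally, when $n/2^k$ has a positive limit and all nonzero weights are $n/2+O(\sqrt n)$, we determine every possible limit of the normalized weight distribution. The only restrictions are on its mean and variance.
\end{abstract}

\section{Introduction}

A binary code of block length $n$ is \emph{almost-balanced} with distance $d$ if any two distinct codewords differ in at least $d$ and at most $n-d$ positions. Let $B(n,d)$ be the largest size of such a code, and let $B_{LP}(n,d)$ be the upper bound on it given by Delsarte's linear program~\cite{Delsarte}. We study large distances $d=(n-c\sqrt n)/2$ with $0\le c<1$, where the Grey--Rankin bound~\cite{Grey,Rankin} reads
\begin{equation}
\label{eq:GR}
B(n,d)\le\frac{4d(n-d)}{n-(n-2d)^2}=\frac{n-c^2}{1-c^2}.
\end{equation}
Guruswami and Riazanov~\cite{GR} proved that the right-hand side equals $B_{LP}(n,d)$ whenever $n,d$ are even and $(n-\sqrt n)/2+1\le d\le n/2$.

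Much of the interest in almost-balanced codes comes from pseudorandomness, where the codes have to be linear. The columns of a generator matrix of a linear almost-balanced code form an $\e$-biased multiset in the sense of Naor and Naor~\cite{NN}, with $\e=1-2d/n$. The linear program makes no use of linearity, so we ask whether the value computed in~\cite{GR} is still the right answer for linear codes.

Exact equality in~\eqref{eq:GR} is very restrictive. Nonlinear codes attaining it can be built from resolvable designs and suitable Hadamard matrices, with size close to an integer multiple of $n$~\cite{JMF}. But a linear code of dimension $k$ and length $1<n<2^k-1$ can attain it only if $k$ is even and $n=2^{k-1}\pm2^{k/2-1}$, in which case the columns form the support of a bent function~\cite{McGuire,JMF,Rothaus}. Thus the density $p=n/2^k$ must be close to $1/2$.

Even at this density, approaching the bound for odd $k$ amounts to a conjecture of Patterson and Wiedemann~\cite{PW} on the covering radius of first-order Reed--Muller codes. Schmidt~\cite{Schmidt} proved that conjecture using Gauss sums and discrepancy theory. At a general density $p\in(0,1)$ one needs a subset of $\F^k$ whose nontrivial character sums are at most $(\sqrt{p(1-p)}+o(1))2^{k/2}$ in absolute value. Partial spreads~\cite{Dillon} give the constant $\max(p,1-p)$ for even $k$, and Spencer's theorem~\cite{Spencer} gives the right order of magnitude. We know of no earlier construction with the optimal constant at any fixed $p\in(0,1)$ other than $1/2$.

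We prove two results.
\begin{enumerate}
\item Linear codes approach~\eqref{eq:GR} at \emph{every} fixed density $p\in(0,1)$, in all large dimensions. In fact, Theorem~\ref{thm:main} gives the best distance of a linear almost-balanced code of dimension $k$ up to an additive $o(2^{k/2})$, uniformly in $n$. As a consequence, for fixed $\sqrt2-1<c<1$ and large even $n,d$, the optimal dimension is exactly $\lfloor\log_2B_{LP}(n,d)\rfloor$, unless $B_{LP}(n,d)$ is within a factor $1+o(1)$ of a power of two. The constant $\sqrt2-1$ cannot be lowered.

\item When $n/2^k\to p>0$ and all nonzero weights are $n/2+O(\sqrt n)$, we characterize the limits of normalized weight distributions of linear codes (Theorem~\ref{thm:dist}). For $p<1$, nonlinear codes have no further limiting distance distributions in this range.
\end{enumerate}

Both follow from a statement about the Walsh transform (Theorem~\ref{thm:pair}): any two bounded distributions with mean zero and equal variance are, asymptotically and without outliers, the distributions of a function and of its transform. The proof uses no Gauss sums. We do not obtain a useful rate of convergence, and we make no claim of a sharp constant when $n=o(2^k)$.

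\section{The Walsh transform and weights of linear codes}

For $f:\F^k\to\R$ write
\[
f(x)=\sum_{\xi}\hat f(\xi)(-1)^{\xi\cdot x},\qquad \cH f=2^{k/2}\hat f.
\]
We call the numbers $\hat f(\xi)$ the \emph{coefficients} of $f$. A function on a finite set is viewed as a random variable under the uniform measure. Parseval's identity then says $\E f^2=\sum_\xi\hat f(\xi)^2=\E(\cH f)^2$.

Let $G$ be a binary $k\times n$ matrix in which $x\in\F^k$ occurs $m(x)$ times as a column. Then
\begin{equation}
\label{eq:W}
W(\xi):=n-2\wt(\xi G)=\sum_xm(x)(-1)^{\xi\cdot x},
\end{equation}
that is, $W=2^{k/2}\cH m$. Define
\[
w(n,k)=\min_G\ \max_{\xi\ne0}|W(\xi)|.
\]
For $d\ge1$, a linear almost-balanced code of length $n$, dimension $k$ and distance $d$ exists if and only if $w(n,k)\le n-2d$. The columns of $G$ are $\e$-biased if $|W(\xi)|\le\e n$ for all $\xi\neq0$.

We need a notion of convergence that also controls extreme values. For a bounded random variable $X$, let $I(X)$ be the smallest closed interval containing $X$ almost surely. Let $\rho(Z,X)$ be the infimum of all $\e$ such that
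\begin{itemize}
\item $I(Z)\subseteq I(X)+[-\e,\e]$, and
\item $\E|Z-X|\le\e$ for some coupling of $Z$ and $X$.
\end{itemize}
Then $\rho(Z,X)\le\rho(Z,Y)+\rho(Y,X)$. We write $Z_k\Rightarrow X$ if $\rho(Z_k,X)\to0$. Equivalently, $Z_k$ converges to $X$ in distribution and \emph{all} values of $Z_k$ lie within $o(1)$ of $I(X)$. This implies convergence of all moments.

We use three known facts. Here $\{p\}=p-\lfloor p\rfloor$.

\begin{fact}
\label{fact:var}
An integer-valued random variable with mean $p$ has variance at least $\{p\}(1-\{p\})$, with equality if it is supported on $\lfloor p\rfloor$ and $\lceil p\rceil$.
\end{fact}

\begin{fact}[Spencer~\cite{Spencer}]
\label{fact:spencer}
Given $M$ linear forms in $s\le M$ variables with coefficients in $[-1,1]$, there is a point of $\{\pm1\}^s$ at which every form has absolute value $O(\sqrt{s\ln(2M/s)})$. The implied constant is absolute.
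\end{fact}

\begin{fact}[Frankl--R\"odl, Pippenger~\cite{FR,PS}]
\label{fact:nibble}
For every $r\ge2$ and $\e>0$ there is $\gamma>0$ with the following property. If an $r$-uniform hypergraph is regular of degree $\Delta\geq 1$ and any two vertices lie in at most $\gamma\Delta$ common edges, then some family of disjoint edges covers all but an $\e$ fraction of the vertices.
\end{fact}

\section{Linear almost-balanced codes with large distances}

Our main result is the following.

\begin{thm}
\label{thm:main}
There is a sequence $\e_k\to0$ such that for all $n$ and $k\geq1$, with $r=n\bmod2^k$,
\[
0\le w(n,k)-\sqrt{\frac{r(2^k-r)}{2^k-1}}\le\e_k2^{k/2}.
\]
For $n\le2^k$ the upper bound is achieved by a matrix with distinct columns.
\end{thm}

The lower bound is the usual consequence of Parseval's identity. For $n<2^k$ it is~\eqref{eq:GR} solved for $n-2d$, so in that case it also holds for nonlinear codes of size $2^k$. Set
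\[
V(p)=\frac{\{p\}(1-\{p\})}{p},
\]
so that $V(p)=1-p$ for $0<p<1$. If $k\to\infty$ and $p=n/2^k$ stays between two positive constants, Theorem~\ref{thm:main} says that
\begin{equation}
\label{eq:V}
w(n,k)^2/n=V(p)+o(1).
\end{equation}
Before proving the theorem we record two consequences.

\begin{cor}
\label{cor:bias}
For fixed $\lambda>0$, the smallest $\lambda2^{-k/2}$-biased subset of $\F^k$ has size $(1+o(1))2^k/(1+\lambda^2)$.
\end{cor}
\begin{IEEEproof}
A set of density $p>0$ with this bias must have $\sqrt{p(1-p)}\le\lambda p$, that is, $p\ge1/(1+\lambda^2)$. For any fixed larger $p<1$ the inequality is strict, so Theorem~\ref{thm:main} supplies such a set of size $\lfloor p2^k\rfloor$ for large $k$.
\end{IEEEproof}

\begin{cor}
\label{cor:dim}
Fix $\e>0$. Let $n$ and $d=(n-c\sqrt n)/2$ be even, with $\sqrt2-1+\e\le c\le1-\e$ and $n\ge n_0(\e)$. The largest dimension $k^*$ of a linear almost-balanced code of length $n$ and distance $d$ satisfies
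\[
\big\lfloor\log_2\big((1-\e)B_{LP}(n,d)\big)\big\rfloor\le k^*\le\lfloor\log_2B_{LP}(n,d)\rfloor .
\]
\end{cor}
\begin{IEEEproof}
Let $k$ be the left-hand side and $p=n/2^k$. By~\cite{GR}, $n\le B_{LP}(n,d)\le n/(1-c^2)$, so~\eqref{eq:V} applies. It suffices to show $V(p)\le c^2-\e^2$. We have $p\ge(1+\e)(1-c^2)$. Hence, if $p<1$,
\[
V(p)=1-p\le c^2-\e(1-c^2)\le c^2-\e^2.
\]
If $p\ge1$, put $t=1+\{p\}\le p$. Then
\[
V(p)\le3-t-2/t\le(\sqrt2-1)^2\le c^2-\e^2,
\]
as required.
\end{IEEEproof}

\smallskip
The constant $\sqrt2-1$ is optimal. If $n\sim\sqrt2\cdot2^k$, then $2^k\le(2^{-1/2}+o(1))B_{LP}(n,d)$. Yet $V(\sqrt2)=(\sqrt2-1)^2$, so for fixed $c<\sqrt2-1$ and large $k$ there is no code of dimension $k$.

To prove Theorem~\ref{thm:main} we first construct a real-valued function with the desired transform and then round it. The same two-stage plan underlies Kahane's ultraflat polynomials~\cite{Kahane}, and Schmidt~\cite{Schmidt} also uses Fact~\ref{fact:spencer} for the second stage. The first stage is the next theorem, whose proof we defer to Section~\ref{sec:pair}.

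\begin{thm}
\label{thm:pair}
Let $X,Y$ be bounded random variables with mean zero and equal variance. There are functions $f_k:\F^k\to\R$, $k\ge1$, with $\E f_k=0$, such that $f_k\Rightarrow X$ and $\cH f_k\Rightarrow Y$.
\end{thm}

For the second stage we round one binary digit at a time, as in~\cite{LSV}. Let $\|t\|$ be the distance from $t$ to the nearest integer.

\begin{lem}
\label{lem:round}
Let $\e>0$ and let $u:\F^k\to\R$ satisfy $\E\|u\|\le\e$. There is an integer-valued $m$ with $\lfloor u\rfloor\le m\le\lceil u\rceil$ and $\max_\xi|\cH(m-u)(\xi)|=O(\e^{1/3})$, with an absolute constant.
\end{lem}
\begin{IEEEproof}
Move each value of $u$ toward its nearest integer until it is a multiple of $2^{-J}$. This does not increase $\E\|u\|$, and for large $J$ it changes $\cH u$ by at most $\e^{1/3}$.

For $j=J,J-1,\dots,1$, suppose that the current function $u$ takes values in $2^{-j}\Z$ and has $\E\|u\|\le\e$. Let $A$ be the set where $u$ is an odd multiple of $2^{-j}$. On $A$ we have $\|u\|\ge2^{-j}$, so $A$ has density $\alpha\le2^j\e$. If $A$ is nonempty, Fact~\ref{fact:spencer} gives a function $\sigma$, equal to $\pm1$ on $A$ and to $0$ elsewhere, with
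\[
\max|\cH\sigma|=O\big(\sqrt{\alpha\ln(2/\alpha)}\big)=O(\alpha^{1/3}).
\]
Both functions $u\pm2^{-j}\sigma$ take values in $2^{-j+1}\Z$, and each value stays between the same two consecutive integers. Since $\|\cdot\|$ is concave between consecutive integers, one of the two choices does not increase $\E\|u\|$. Replace $u$ by it. This changes $\cH u$ by $O(2^{-2j/3}\e^{1/3})$, and summing over $j$ proves the lemma.
\end{IEEEproof}

\begin{lem}
\label{lem:realize}
Let $U$ be a bounded, nonnegative, integer-valued random variable with mean $p$. Let $Y$ be bounded, with $\E Y=0$ and $\Var Y=\Var U$. Let $n_k\geq0$ be integers with $n_k/2^k\to p$. Then there are $m_k:\F^k\to\Z_{\ge0}$ with $\sum_xm_k(x)=n_k$ and
\[
\cH m_k\big|_{\xi\ne0}\Rightarrow Y.
\]
If $U\in\{0,1\}$ and $n_k\le2^k$, then $m_k$ can be taken $\{0,1\}$-valued.
\end{lem}
\begin{IEEEproof}
Take $f_k$ from Theorem~\ref{thm:pair} with $X=U-p$, using $f_k=0$ if $\Var U=0$. Set $u_k=n_k2^{-k}+\theta_kf_k$. If $\Var U>0$, then $p$ is an interior point of $I(U)$, and we can choose $\theta_k\to1$ so that $u_k$ takes values in $I(U)$ for large $k$. In either case $u_k\ge0$, and $u_k\le1$ under the additional assumptions.

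We have $\sum_xu_k(x)=n_k$ and $u_k\Rightarrow U$, so $\E\|u_k\|\to0$. Lemma~\ref{lem:round} gives $m_k$ with values in the required set and $\max|\cH(m_k-u_k)|=o(1)$. At $\xi=0$ this says that $\sum_xm_k(x)=n_k+o(2^{k/2})$. Correct the sum by $o(2^{k/2})$ unit changes, staying in the required set. Each changes $\cH m_k$ by $2^{-k/2}$. Thus $\cH m_k=\theta_k\cH f_k+o(1)$ uniformly on $\xi\ne0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:W}, Parseval's identity and Fact~\ref{fact:var},
\[
\sum_{\xi\ne0}W(\xi)^2=4^k\Var m\ge r(2^k-r),
\]
which gives the lower bound.

Appending all $2^k$ vectors as columns does not change $W(\xi)$ for $\xi\ne0$, so for the upper bound we may assume $n=r<2^k$. If the bound failed, the best matrices with distinct columns would exceed the lower bound by at least $\e2^{k/2}$, for some fixed $\e>0$, along a sequence of pairs $(n_k,k)$ with $k\to\infty$. Pass to a subsequence with $n_k/2^k\to p\in[0,1]$. Apply Lemma~\ref{lem:realize} along it, with $U\in\{0,1\}$ of mean $p$ and $Y$ uniform on $\pm\sqrt{p(1-p)}$. The resulting matrices have distinct columns and
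\[
\max_{\xi\ne0}|W(\xi)|\le\big(\sqrt{p(1-p)}+o(1)\big)2^{k/2},
\]
a contradiction.
\end{IEEEproof}

\section{Functions with prescribed values and spectrum}
\label{sec:pair}

In this section we prove Theorem~\ref{thm:pair}. We may assume that the common variance is positive.

The plan is to split the $k$ variables into two groups and to prescribe the transform of $f$ in the first group only. This is a matrix $h$, and $f$ and $\cH f$ are obtained by transforming its columns and its rows, respectively. When $h$ is a permutation matrix, this is the Maiorana--McFarland construction of bent functions~\cite{McFarland,Dillon}. We will make almost every column the spectrum of a fixed function close to $X$, and almost every row the spectrum of a fixed function close to a multiple of $Y$. The two functions must then have the same coefficients, so we arrange that first.

Call $g:\F^D\to\R$ \emph{dyadic} if $\E g=0$, $g(0)=0$, and every nonzero coefficient of $g$ is $\pm2^{-t}$ for some integer $t\ge0$. The next lemma is a discrete Skorokhod embedding.

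\begin{lem}
\label{lem:walk}
Let $X$ be bounded, with mean zero and positive variance. For every $\e>0$ there is a dyadic $g$ with $\rho(g,X)\le\e$.
\end{lem}
\begin{IEEEproof}
For $a,b\ge0$ let $\nu_{a,b}$ be the mean-zero law on $\{-a,b\}$, which is the point mass at $0$ if $ab=0$. It depends continuously on $(a,b)$. The law of $X$ is a mixture of laws $\nu_{a,b}$ with $[-a,b]\subseteq I(X)$; this is the standard first step in the proof of Skorokhod's theorem~\cite{Durrett}. As $0$ is interior to $I(X)$, we can approximate this mixture arbitrarily well by a uniform mixture of $2^s$ laws $\nu_{\tau a_i,\tau b_i}$. Here $\tau\le1$ is a power of two, $a_i,b_i\ge2$ are integers, and $[-\tau a_i,\tau b_i]\subseteq I(X)$.

Consider the following finite binary tree. Its first $s$ levels select $i$. Below them it follows a walk from $0$ with steps $\pm\tau$, which stops on reaching $-\tau a_i$ or $\tau b_i$, or after $2S$ steps. Give \emph{each internal node} $v$ its own variable $x_v\in\F$, which selects the child of $v$. At a node of the walk, the step taken is $\tau(-1)^{x_v}$. Let $g(x)$ be the final position on the path selected by $x$.

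For uniform $x$ the choices along the path are independent and uniform. So $g$ takes values in $I(X)$, and by the gambler's ruin formula its law tends to the uniform mixture as $S\to\infty$. Moreover,
\[
g(x)=\tau\sum_v(-1)^{x_v}\prod_{u<v}\frac{1\pm(-1)^{x_u}}2 .
\]
Here $v$ runs over the internal nodes of the walk, $u$ runs over the proper ancestors of $v$, and the signs describe the path to $v$. On expanding, each character arises at most once, because $v$ is the deepest node whose variable occurs in it. Hence all nonzero coefficients have the form $\pm\tau2^{-\mathrm{depth}(v)}$, and $\E g=0$.

Finally, the walk with alternating steps runs for all $2S$ steps and ends at $0$. Thus $g$ vanishes somewhere. Translating the argument makes $g(0)=0$ and changes only the signs of the coefficients.
\end{IEEEproof}

\begin{lem}
\label{lem:equal}
Let $g$ be dyadic. For every sufficiently large integer $R$ there is a dyadic $\tilde g$ with the same distribution as $g$, all of whose nonzero coefficients are $\pm2^{-R}$.
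\end{lem}
\begin{IEEEproof}
Write $|\hat g(\chi)|=2^{-t(\chi)}$ for $\chi$ in the support of $\hat g$, and let $R\ge\sum_\chi t(\chi)$. Form a list $\chi_1,\dots,\chi_R$ in which each such $\chi$ occurs $t(\chi)$ times and the remaining entries are $0$. With new variables $y_j\in\chi_j^\perp$ and $z_j\in\F$, put
\[
\tilde g(x,y,z)=g\Big(x+\sum_{j=1}^Rz_jy_j\Big).
\]
This is a function on a binary vector space. It vanishes at $0$ and has the same distribution as $g$. It also equals
\[
\sum_\chi\hat g(\chi)(-1)^{\chi\cdot x}\prod_{j=1}^R(-1)^{z_j(\chi\cdot y_j)}.
\]
If $\chi=\chi_j$, the $j$th factor is $1$. Otherwise, since $\chi\ne0$, the form $\chi\cdot y_j$ is nonzero on $\chi_j^\perp$. The identity
\[
(-1)^{zz'}=\tfrac12\big(1+(-1)^z+(-1)^{z'}-(-1)^{z+z'}\big)
\]
then shows that the $j$th factor has four nonzero coefficients, each $\pm\frac12$. Different factors use different variables, and terms from different $\chi$ differ in their dependence on $x$. So no two terms combine, and each has absolute value $2^{-t(\chi)}2^{-(R-t(\chi))}=2^{-R}$.
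\end{IEEEproof}

\begin{lem}
\label{lem:match}
Let $X,Y$ be as in Theorem~\ref{thm:pair}, with positive variance. For $\kappa\in\{1,2\}$ and $\e>0$ there are functions
\[
g(x)=\sum_{j=1}^T\gamma_j(-1)^{\lambda_j\cdot x},\quad
g'(y)=\sum_{i=0}^{\kappa-1}\sum_{j=1}^T\gamma_j(-1)^{\mu_{ij}\cdot y}
\]
with $\rho(g,X)\le\e$ and $\rho(g'/\sqrt\kappa,Y)\le\e$. Here the $\lambda_j\in\F^D$ are distinct and nonzero, and so are the $\mu_{ij}\in\F^{D'}$.
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:walk}, take dyadic $g$ and $g'$ very close to $X$ and $\sqrt\kappa Y$. Then $\E g^2$ and $\E g'^2/\kappa$ are rationals whose denominators are powers of two, and they are as close to each other as we wish.

We make them equal by increasing the smaller one. To raise the second moment of a dyadic function by such a rational $\delta\in(0,1)$, write $\delta/2=\sum_{j\geq1}d_j4^{-j}$, a finite sum with $0\le d_j\le3$. For each $j$ add $d_j$ terms of the form $2^{-j}((-1)^z-(-1)^{z'})$, each in two new variables. The function remains dyadic and its second moment grows by exactly $\delta$. If $d_{j_0}$ is the first nonzero digit, its values change by at most $12\cdot2^{-j_0}\le9\sqrt\delta$. So we may assume that $\E g'^2=\kappa\,\E g^2$ and that both approximation requirements hold.

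Now apply Lemma~\ref{lem:equal} to $g$ and $g'$ with the same $R$. By Parseval's identity the new functions have $T=4^R\,\E g^2$ and $\kappa T$ nonzero coefficients. Both vanish at $0$, so in each of them exactly half of these coefficients equal $2^{-R}$ and half equal $-2^{-R}$. They can therefore be indexed as stated.
\end{IEEEproof}

\begin{lem}
\label{lem:pack}
Let $\Lambda$ be a fixed set of $r\ge2$ nonzero vectors in a finite-dimensional space $\mathcal V$ over $\F$. As $\ell\to\infty$, there are $(1-o(1))2^\ell/r$ injective linear maps $\phi:\mathcal V\to\F^\ell$ whose images $\phi(\Lambda)$ are pairwise disjoint.
\end{lem}
\begin{IEEEproof}
Consider the hypergraph on $\F^\ell\setminus\{0\}$ whose edges are all sets $\phi(\Lambda)$ with $\phi$ injective and linear. The group $GL_\ell(\F)$ preserves it and is $2$-transitive on its vertices. So it is regular of some degree $\Delta$, and any two vertices lie in $\Delta(r-1)/(2^\ell-2)=o(\Delta)$ edges. Apply Fact~\ref{fact:nibble}.
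\end{IEEEproof}

\smallskip
It remains to build a matrix whose columns follow the pattern $(\lambda_j)$ and whose rows follow the pattern $(\mu_{ij})$. The two patterns satisfy unrelated \emph{additive} relations. However, viewed as linear forms in a polynomial ring, neither satisfies any \emph{multiplicative} relation. This lets us index rows and columns by the same lattice.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pair}]
Fix $\e>0$. It suffices to find, for all large $k$, a function $f$ on $\F^k$ with $\E f=0$, $\rho(f,X)\le2\e$ and $\rho(\cH f,Y)\le2\e$. We treat the two parities of $k$ separately. Let $\ell=\lfloor k/2\rfloor$ and $\kappa=2^{k-2\ell}\in\{1,2\}$, and take $g,g'$ from Lemma~\ref{lem:match}.

\smallskip
\noindent\textbf{Labels.} Regard the vectors of $\F^{D'}$ as linear forms in $D'$ indeterminates over $\F$. Take also $\kappa$ disjoint sets of $D$ indeterminates, and for $\lambda\in\F^D$ and $0\le i<\kappa$ let $\lambda^{(i)}$ be the corresponding linear form in the $i$th set.

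Let $L$ be a large odd integer, $N=L^2$, and $\cB=\{0,\dots,N\}^{\kappa T}$. The coordinates are indexed by the pairs $(i,j)$, and $e_{ij}$ denotes a unit vector. For $a\in\cB$ define
\[
P_a=\prod_{i,j}\big(\lambda_j^{(i)}\big)^{a_{ij}},\qquad
Q_a=\prod_{i,j}\mu_{ij}^{\,N-a_{ij}}.
\]
Distinct nonzero linear forms over $\F$ are non-associate irreducible polynomials. By unique factorization the $P_a$ are distinct and nonzero, and so are the $Q_a$. Let $\mathcal P$ and $\mathcal Q$ be the spaces of polynomials of degree at most $\kappa TN+1$ in the two rings. Finally, put
\[
\cB_0=\Big\{b\in\cB:\ \sum_{i,j}i\,b_{ij}\equiv0\pmod\kappa\Big\}.
\]
Since $N$ is odd, $|\cB_0|=|\cB|/\kappa$.

\smallskip
\noindent\textbf{Cutoff.} For $a\in\Z^{\kappa T}$ let $\partial(a)=\min_{i,j}\min(a_{ij},N-a_{ij})$ and
\[
\omega(a)=\min\big(1,\max(0,\partial(a))/L\big).
\]
If $\omega(a)>0$, then $a$ and all $a\pm e_{ij}$ lie in $\cB$. We always have $|\omega(a)-\omega(a-e_{ij})|\le1/L$. Also, $\omega=1$ on all but an $O(1/L)$ fraction of $\cB$, and hence of $\cB_0$. Here and below, implied constants depend only on $g$ and $g'$.

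\smallskip
\noindent\textbf{The matrix.} Apply Lemma~\ref{lem:pack} to $\{P_b:b\in\cB_0\}$ in dimension $\ell$, and to $\{Q_a:a\in\cB\}$ in dimension $k-\ell$. Since $2^\ell/|\cB_0|=2^{k-\ell}/|\cB|$, we can pair up almost all of the resulting maps. This gives pairs of injective linear maps
\[
\phi:\mathcal P\to\F^\ell,\qquad \psi:\mathcal Q\to\F^{k-\ell}.
\]
Over all pairs, the row labels $\phi(P_b)$, $b\in\cB_0$, are distinct and fill a $1-o(1)$ fraction of $\F^\ell$. The same holds for the column labels $\psi(Q_a)$, $a\in\cB$, in $\F^{k-\ell}$. For each pair $(\phi,\psi)$, each $a\in\cB$ and each $b\in\cB_0$, set
\[
h\big(\phi(P_b),\psi(Q_a)\big)=\gamma_j\,\omega(a)\quad\text{if } b=a+e_{ij}.
\]
Let all other entries of $h:\F^\ell\times\F^{k-\ell}\to\R$ be zero, and define
\begin{equation}
\label{eq:col}
f(x,y)=\sum_\xi h(\xi,y)(-1)^{\xi\cdot x}.
\end{equation}
Since $0$ is not a row label, $\E f=0$. Since $2^{\ell-k/2}=\kappa^{-1/2}$,
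\begin{equation}
\label{eq:row}
\cH f(\xi,\eta)=\kappa^{-1/2}\sum_yh(\xi,y)(-1)^{\eta\cdot y}.
\end{equation}

\smallskip
\noindent\textbf{Columns.} Let $y=\psi(Q_a)$ with $\omega(a)>0$. The point $a+e_{ij}$ lies in $\cB_0$ for exactly one value of $i$, which does not depend on $j$. For this $i$, we have $P_{a+e_{ij}}=P_a\lambda_j^{(i)}$. The map $A:\lambda\mapsto\phi(P_a\lambda^{(i)})$ from $\F^D$ to $\F^\ell$ is linear and injective, and~\eqref{eq:col} gives
\[
f(x,y)=\omega(a)\sum_j\gamma_j(-1)^{(A\lambda_j)\cdot x}=\omega(a)\,g(A^{\mathsf T}x).
\]
As $A^{\mathsf T}$ is surjective, $f(\cdot,y)$ is distributed as $\omega(a)g$. For all other $y$ we have $f(\cdot,y)=0$.

Since $0\in I(g)$, every value of $f$ lies in $I(g)$. For all but an $O(1/L)+o(1)$ fraction of the $y$, the function $f(\cdot,y)$ is distributed exactly as $g$. Hence $\rho(f,g)=O(1/L)+o(1)$.

\smallskip
\noindent\textbf{Rows.} Let $\xi=\phi(P_b)$ with $b\in\cB_0$. The map $A':\mu\mapsto\psi(Q_b\mu)$ from $\F^{D'}$ to $\F^{k-\ell}$ is linear and injective. If $b-e_{ij}\in\cB$, then $Q_{b-e_{ij}}=Q_b\mu_{ij}$. Otherwise $\omega(b-e_{ij})=0$. So~\eqref{eq:row} gives, for every $\eta$,
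\begin{align*}
\sqrt\kappa\,\cH f(\xi,\eta)&=\sum_{i,j}\gamma_j\,\omega(b-e_{ij})(-1)^{(A'\mu_{ij})\cdot\eta}\\
&=\omega(b)\,g'(A'^{\mathsf T}\eta)+O(1/L).
\end{align*}
If $\xi$ is not a row label, then $\cH f(\xi,\cdot)=0$. The argument used for columns now gives $\rho(\cH f,g'/\sqrt\kappa)=O(1/L)+o(1)$.

\smallskip
Choose $L$ large and then let $k$ be large. Both errors are then at most $\e$, and the triangle inequality for $\rho$ finishes the proof.
\end{IEEEproof}

\section{Limiting distance distributions}

The variables of Delsarte's program describe the whole distance distribution of a code, so one can also ask which distributions occur. For a code $C$ of length $n$, let
\[
Z_C=\frac{n-2\wt(u+v)}{\sqrt n},
\]
where $(u,v)$ is a uniformly random pair of distinct codewords. For a linear code, this is $W(\xi)/\sqrt n$ at a uniformly random $\xi\ne0$.

\begin{thm}
\label{thm:dist}
Let $Z$ be a bounded random variable, and let $n_k/2^k\to p\in(0,\infty)$. There are linear codes $C_k$ of length $n_k$ and dimension $k$, for all large $k$, with $Z_{C_k}\Rightarrow Z$ if and only if
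\begin{equation}
\label{eq:cond}
\E Z\ge0\qquad\text{and}\qquad\Var Z\ge V(p).
\end{equation}
If $p<1$, then~\eqref{eq:cond} also holds for every sequence of possibly nonlinear codes $C$ with $n\to\infty$, $n/|C|\to p$ and $Z_C\Rightarrow Z$.
\end{thm}

For example, take $p<1$ and any $\alpha,\beta>0$ with $\alpha\beta=1-p$. Then there are linear codes in which almost all weights are within $o(\sqrt n)$ of $(n-\alpha\sqrt n)/2$ or $(n+\beta\sqrt n)/2$. Up to the same error, all nonzero weights lie between these two values. In contrast, the weights of a binary projective code with exactly two nonzero weights must differ by a power of two~\cite{Delsarte72}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dist}]
Suppose that~\eqref{eq:cond} holds. The law with mean $p$ on $\{\lfloor p\rfloor,\lceil p\rceil\}$ has variance $pV(p)$. For a large integer $K$, the law with mean $p$ on $\{0,K\}$ has variance $p(K-p)\ge p\Var Z$. So some mixture $U$ of the two has mean $p$ and variance $p\Var Z$.

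Let $z_k=\lfloor\sqrt{n_k}\,\E Z\rfloor$. Apply Lemma~\ref{lem:realize} to $U$ and $Y=\sqrt p\,(Z-\E Z)$, with lengths $n_k-z_k$, and append $z_k$ zero columns. For $\xi\ne0$,
\[
\frac{W(\xi)}{\sqrt{n_k}}=\sqrt{\frac{2^k}{n_k}}\,\cH m_k(\xi)+\frac{z_k}{\sqrt{n_k}}\ \Rightarrow\ Z.
\]
In particular $\wt(\xi G)>0$ for all $\xi\ne0$ when $k$ is large, so the code has dimension $k$.

Conversely, consider linear codes with $Z_{C_k}\Rightarrow Z$, and write $n=n_k$ and $M=2^k$. Let $\bar m=(n-m(0))/(M-1)$ be the average multiplicity of a nonzero column. For $\xi\ne0$,
\[
W(\xi)=m(0)-\bar m+\sum_{x\ne0}(m(x)-\bar m)(-1)^{\xi\cdot x}.
\]
The last sum vanishes at $\xi=0$ and has total zero over all $\xi$. By Parseval's identity and Fact~\ref{fact:var}, over $\xi\neq0$ we therefore have
\[
\E W=m(0)-\bar m,\qquad \Var W\ge M\{\bar m\}(1-\{\bar m\}).
\]
Since $\bar m=O(1)$, the first relation gives $\E Z\ge0$ and $m(0)=O(\sqrt n)$. Hence $\bar m\to p$, and the second gives $\Var Z\ge V(p)$ by continuity of $t\mapsto\{t\}(1-\{t\})$.

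Finally, let $C$ be any code of size $M$. Let $\Gamma$ be the Gram matrix of its codewords, written as $\pm1$ vectors, and put $t=\sqrt n\,\E Z_C$. The entries of $\Gamma$ have nonnegative sum, so $t\ge-n/(M-1)$. This gives $\E Z\ge0$ in the limit. Subtracting $t$ from every entry of $\Gamma$ leaves a symmetric matrix of rank at most $n+1$. The Cauchy--Schwarz inequality for its eigenvalues gives
\[
\frac{M^2(n-t)^2}{n+1}\le M(n-t)^2+M(M-1)\,n\Var Z_C.
\]
Divide by $M^2n$ and use $t=O(\sqrt n)$. In the limit $1\le p+\Var Z$, which for $p<1$ is the second condition in~\eqref{eq:cond}.
\end{IEEEproof}

\end{document}
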